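# Buying Retraining Certificates at the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which cells of an interval-valued table must be measured before a ridge predictor can be certified against retraining on every remaining completion. Values stay hidden until bought, and the benchmark is the cheapest certificate chosen with knowledge of the true table. Let $\kappa$ bound the curvature of every completion relative to that of the ridge term and fully observed rows. Our main theorem gives a deterministic polynomial-time policy that certifies regret $\tau$ while paying $O(\sqrt\kappa)$ times the price of the cheapest certificate for regret $\tau/O(\kappa)$. Neither factor depends on the prices or on the numbers of rows, features and uncertain cells. Both orders are optimal: no deterministic policy has price factor $o(\sqrt\kappa)$, whatever its tolerance factor, and tolerance factor $o(\kappa)$ is NP-hard, whatever the price factor. With unrestricted computation the tolerance factor can be lowered to $1+\varepsilon$, and the optimal price factor is then $\Theta(\kappa/\varepsilon)$.

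## 1 Introduction

A practitioner with an incomplete training table may stop measuring once some predictor is nearly optimal on every completion that remains possible. Until then, someone must decide what to measure next. Li (2026) gives a global test for the stopping decision and pairs it with fixed acquisition rules, such as revealing every uncertain cell when the test fails. Work on minimal repairs asks for the smallest set of values that suffices (Zhen et al., 2024, 2026). The cheapest sufficient set, however, depends on values that have not yet been paid for.

Can a policy that sees only what it buys compete with that set? The obstacle is circular. Whether a cell matters depends on the residuals and coefficients of the final model, and these depend on unmeasured cells. We show that for ridge regression the cost of this circularity is governed by one curvature ratio $\kappa$, and we determine the optimal dependence on it. Bounded $\kappa$ gives a constant-competitive polynomial-time policy in every dimension, for cell, row or column measurements.

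The Gaussian comparison and the charging scheme that we use are classical (Section 7). The new step computes, from the visible intervals alone, weights on the hidden cells such that every sufficiently accurate certificate, for every possible true table, carries an $\Omega(1/\sqrt\kappa)$ share of the weight. The matching lower bound embeds a pointer problem from query complexity in the ridge normal equations.

## 2 Certificate-Relative Acquisition Cost

Let $\mathcal X$ be a product of bounded closed cell intervals. The responses $y_i$ are observed, the weights $w_i$ are positive, and $\lambda>0$. Following Li (2026), put

$$
J_X(\theta)=\sum_iw_i(x_i^\top\theta-y_i)^2+\lambda\|\theta\|^2,\qquad
h_\beta(X)=J_X(\beta)-\min_\theta J_X(\theta).
$$

Write $M_X=\lambda I+\sum_iw_ix_ix_i^\top$. The *anchor* consists of the ridge term and the fully observed rows, and $G_0$ is its contribution to $M_X$. A table has *curvature ratio* at most $\kappa$ if

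$$
M_X\preceq\kappa G_0\quad\text{for every }X\in\mathcal X. \tag{1}
$$

Policies receive such a $\kappa$. The least valid value can be approximated within a factor $\pi/2$ in polynomial time (Appendix A).

The uncertain cells are partitioned arbitrarily into *measurements*, each with a nonnegative price. Buying a measurement reveals its values in a hidden table $X^\star\in\mathcal X$. A set $S$ of measurements is a *$\tau$-certificate* if some $\beta$ has $h_\beta(X)\le\tau$ for every $X\in\mathcal X$ that agrees with $X^\star$ on $S$. Let $\mathrm{OPT}(\tau)$ be the least price of a $\tau$-certificate.

Given $\tau>0$, a *policy* buys measurements adaptively until they form a $\tau$-certificate, and returns a corresponding $\beta$. It has *ratio $R$ at slack $K$* if it always pays at most $R\cdot\mathrm{OPT}(\tau/K)$. Slack affects only the benchmark, since the returned predictor always meets the requested tolerance. Some slack is necessary.

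**Proposition 2.1 (One hidden cell can decide stopping).** *For $\kappa\ge2$ and $K>1$, every policy has ratio at least $\kappa/(16(K-1))$ at slack $K$. This holds with one feature, and for the expected price of randomized policies.*

*Proof.* Put $N=\lfloor\kappa/(8(K-1))\rfloor$. The claim is trivial if $N=0$. Take $\lambda=1$. Row $0$ has $x_0\in[-1,1]$, response $2$, weight $1/2$ and price $N$. Rows $1,\dots,N$ have $x_i\in[0,1]$, response $0$, weight $2(K-1)$ and price $1$. Then (1) holds, because $3/2+\kappa/4\le\kappa$.

While $x_0$ is hidden, symmetry and convexity make $\beta=0$ minimax. Its worst regret is $[3/2+2(K-1)\sum_{i\text{ bought}}x_i^2]^{-1}$. Let one uniformly random $x_i^\star$, $i\ge1$, equal $1$, and let all other values be $0$. For $\tau=K/(2K-1/2)<2/3$ we have $\mathrm{OPT}(\tau/K)=1$. A policy must find that cell or buy $x_0$, so it pays at least $(N+1)/2$ on average. ∎

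## 3 Acquisition Cost beyond Table Size

**Theorem 3.1 (Competitive acquisition).** *There is a deterministic policy that, for every table satisfying (1), every partition into priced measurements and every $X^\star$, pays at most*

$$
40\sqrt\kappa\cdot\mathrm{OPT}\!\left(\frac{\tau}{10^4\kappa}\right).
$$

*For rational data, its running time is polynomial in the bit length of the input and of the values bought.*

Sections 4–6 give the proof. Neither order can be improved, even by sacrificing the other. In the next two statements, $c>0$ is an absolute constant and $\kappa$ is sufficiently large.

**Theorem 3.2 (Sharp ratio).** *There are a table satisfying (1) and a tolerance $\tau>0$ such that every deterministic policy pays at least $c\sqrt\kappa\cdot\mathrm{OPT}(0)>0$ for some $X^\star$. This holds with unit prices, both for row measurements and for single-cell measurements.*

Since $\mathrm{OPT}(\tau/K)\le\mathrm{OPT}(0)$, the bound applies at every slack. Appendix B gives the construction.

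**Theorem 3.3 (Sharp slack).** *Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time policy has a finite ratio at slack $c\kappa$ on all tables satisfying (1).*

The proof is in Appendix C. This obstruction is purely computational.

**Theorem 3.4 (Near-exact tolerance).** *For every $K>1$, a deterministic policy with unrestricted computation has ratio $500\kappa K/(K-1)$ at slack $K$.*

The proof is in Appendix D. With Proposition 2.1, these results give the following orders for deterministic policies.

| Slack | Computation | Optimal ratio |
|---|---|---|
| $1<K\le2$ | unrestricted | $\Theta(\kappa/(K-1))$ |
| $K\le c\kappa$ | polynomial | infinite unless $\mathrm P=\mathrm{NP}$ |
| $K\ge10^4\kappa$ | polynomial or unrestricted | $\Theta(\sqrt\kappa)$ |

## 4 Row Geometry

**Coordinates.** Substitute $G_0^{-1/2}\theta$ for $\theta$, and multiply each of the $n$ incomplete rows and its response by $\sqrt{w_i}$. Up to a constant, the objective becomes

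$$
J_z(\theta)=\|\theta-\theta_0\|^2+\|X_z\theta-y\|^2,\qquad
X_z=C+\Delta_z,\qquad \Delta_z=\sum_az_ae_{i(a)}d_a^\top .
$$

Here $a$ ranges over hidden cells, $i(a)$ is the cell's row, $d_a\in\mathbb R^p$ is its transformed half-width vector, and $z_a\in[-1,1]$. The rows of $C$ are $c_i^\top$. Purchased values are absorbed into $C$, and the anchor is never updated.

Let $I_i$ be the set of hidden cells in row $i$. We abbreviate $i(a)$ to $i$ when $a$ is clear. The notation $a\sim a'$ denotes ordered pairs in a common row, including $a=a'$. For weights $\nu$, we write $\nu(S)$ for their sum over $S$.

Put $g_z=\frac12\nabla J_z(\beta)$, so that $h_\beta(z)=g_z^\top M_z^{-1}g_z$. Since $2\Delta_z=X_z-X_{-z}$, condition (1) gives, at every stage,

$$
I\preceq M_z=I+X_z^\top X_z\preceq\kappa I,\qquad
\|\Delta_z\|_{\mathrm{op}}\le\sqrt\kappa,\qquad
\|g_z\|^2\le\kappa h_\beta(z). \tag{2}
$$

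**A computable norm.** For a finite family $f=(f_k)$ of Euclidean vectors, put $\|f_k\|_\Sigma=(f_k^\top\Sigma f_k)^{1/2}$ and define the norms

$$
\gamma_0(f)=\max_{\|u\|\le1}\sum_k|\langle f_k,u\rangle|=\max_{|z_k|\le1}\Big\|\sum_kz_kf_k\Big\|,\qquad
\gamma(f)=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\sum_k\|f_k\|_\Sigma .
$$

The next lemma is the classical little Grothendieck inequality with its Pietsch weights; see Nesterov (1998) and Tropp (2009).

**Lemma 4.1 (Gaussian comparison).** *We have $\gamma_0(f)\le\gamma(f)\le\sqrt{\pi/2}\,\gamma_0(f)$. Moreover, there is a probability vector $\nu$ such that*

$$
\sum_{k\in S}|\langle f_k,u\rangle|\le\gamma(f)\sqrt{\nu(S)}\,\|u\|\quad\text{for all }S\text{ and }u.
$$

*Proof.* Rank-one $\Sigma$ gives the first inequality. A centered Gaussian $u$ with covariance $\Sigma$ has $\|f_k\|_\Sigma=\sqrt{\pi/2}\,\mathbb E|\langle f_k,u\rangle|$ and $\mathbb E\|u\|\le1$, which gives the second. Discard zero vectors. The minimax theorem, over positive probability vectors $\nu$, yields

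$$
\gamma(f)^2=\max_\Sigma\inf_\nu\sum_k\frac{\|f_k\|_\Sigma^2}{\nu_k}
=\min_\nu\Big\|\sum_k\frac{f_kf_k^\top}{\nu_k}\Big\|_{\mathrm{op}} . \tag{3}
$$

Apply Cauchy–Schwarz with the minimizing $\nu$. ∎

**Lemma 4.2 (Row products).** *Suppose that*

$$
P(z)=P_0+\sum_i\Big(\bar s_i+\sum_{a\in I_i}s_az_a\Big)\Big(\bar t_i+\sum_{a\in I_i}t_az_a\Big)
$$

*maps the cube into an interval of length $2B$. Then $\sum_a|\bar s_it_a+\bar t_is_a|\le B$ and $\sum_{a\sim a'}|s_at_{a'}|\le5B$.*

*Proof.* The odd part of $P$ is linear and bounded by $B$, which proves the first claim. The even part stays in the given interval. It equals a constant plus $\sum_iQ_i$, where $Q_i(z)=(\sum_{I_i}s_az_a)(\sum_{I_i}t_az_a)$. Rows vary independently, so the oscillations $o_i=\max Q_i-\min Q_i$ sum to at most $2B$.

It remains to show $o_i\ge2/5$ when $\sum_{I_i}|s_a|=\sum_{I_i}|t_a|=1$. Take $z=\operatorname{sign}s$ and $z'=\operatorname{sign}t$ in this row. Since $Q_i(0)=0$, both $|Q_i(z)|$ and $|Q_i(z')|$ are at most $o_i$. Expansion gives

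$$
o_i\ge Q_i\Big(\frac{z+z'}2\Big)-Q_i\Big(\frac{z-z'}2\Big)=\frac{1+Q_i(z)Q_i(z')}2\ge\frac{1-o_i^2}2 .
$$

Hence $o_i\ge\sqrt2-1>2/5$. ∎

With $r=C\beta-y$, the gradient expands as

$$
g_z=g_0+\sum_az_a\varphi_a+\sum_{a\sim a'}z_az_{a'}\varphi_{aa'},\qquad
\varphi_a=r_id_a+(d_a^\top\beta)c_i,\quad \varphi_{aa'}=(d_a^\top\beta)d_{a'} . \tag{4}
$$

**Corollary 4.3 (Gradient coefficients).** *If $h_\beta\le\tau'$ on the cube, then $\gamma_0((\varphi_a))\le\sqrt{\kappa\tau'}$ and $\gamma_0((\varphi_{aa'}))\le5\sqrt{\kappa\tau'}$.*

*Proof.* For each unit $u$, apply Lemma 4.2 to $\langle g_z,u\rangle$, using (2). ∎

## 5 Computable Certificates and Purchase Weights

### 5.1 An Adjustable Dual Certificate

For $\xi=(\beta,\alpha)\in\mathbb R^p\times\mathbb R^n$, define the primal–dual residual

$$
F_z(\xi)=(\beta-\theta_0+X_z^\top\alpha,\ \alpha-X_z\beta+y).
$$

It satisfies

$$
h_\beta(z)=\min_\alpha\|F_z(\beta,\alpha)\|^2,\qquad
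\langle F_z(\xi)-F_z(\xi'),\xi-\xi'\rangle=\|\xi-\xi'\|^2 . \tag{5}
$$

For the first identity, write $\alpha=X_z\beta-y-s$ and minimize $\|g_z-X_z^\top s\|^2+\|s\|^2$. The second holds because the linear part of $F_z$ is the identity plus a skew-symmetric matrix.

We let the dual vector respond to hidden cells through slopes $b=(b_a)$, replacing $\alpha$ by $\alpha+\delta_z$ with $\delta_z=\sum_az_ab_ae_i$. Put $A_a\xi=(\alpha_id_a,-(d_a^\top\beta)e_i)$. Define a family $f=\mathcal L(\xi,b)$, linear in $(\xi,b)$, by

$$
f_a=A_a\xi+b_a(c_i,e_i),\qquad f_{aa'}=(b_ad_{a'},0)\quad(a\sim a').
$$

Cell $a$ *owns* the index $a$ and the indices $aa'$. Direct expansion gives

$$
F_z(\beta,\alpha+\delta_z)=F_0(\xi)+\sum_az_af_a+\sum_{a\sim a'}z_az_{a'}f_{aa'} . \tag{6}
$$

Therefore $\sqrt{h_\beta(z)}\le\|F_0(\xi)\|+\gamma(f)$ on the whole cube.

### 5.2 Residual Balance

We choose $\xi$ so that the midpoint residual $F_0(\xi)$ balances a small multiple of a subgradient of $\frac12\gamma(f)^2$. Fix a rational $\eta$ with $0.49\le\eta\sqrt\kappa\le0.5$. A *balanced point* consists of $\xi$, $b$, a family $v=(v_k)$ indexed like $f$, a matrix $\Sigma$ and a number $\rho>0$ with three properties:

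- **(B1)** $\langle F_0(\xi),u\rangle+\eta\langle v,\mathcal L(u,b')\rangle=0$ for all $u$ and $b'$.
- **(B2)** $\gamma(f)\le\rho$, $\operatorname{tr}\Sigma\le\rho^2$, and $v_kv_k^\top\preceq\Sigma$ for every $k$.
- **(B3)** Either $\rho\le\sqrt\tau/2$ or $\langle v,f\rangle\ge0.99\rho^2$.

Here $\langle v,f\rangle=\sum_k\langle v_k,f_k\rangle$. Appendix A shows that a balanced point exists and is found in polynomial time by one convex program. By (B2), $|\langle v_k,x\rangle|\le\|x\|_\Sigma$ for every $x$. By Lemma 4.1, every family $f'$ satisfies

$$
\sum_k\|f'_k\|_\Sigma\le\rho\,\gamma(f')\le\rho\sqrt{\pi/2}\,\gamma_0(f'). \tag{7}
$$

**Lemma 5.1 (Stopping rule).** *Put $\zeta_a=\eta A_a^\top v_a$. Then $\gamma(\zeta)\le\pi\rho/4$, and $h_\beta\le4\rho^2$ on the cube.*

*Proof.* The operator $\sum_az_aA_a$ maps $(\beta,\alpha)$ to $(\Delta_z^\top\alpha,-\Delta_z\beta)$, so its norm is at most $\sqrt\kappa$. For unit $u$, (7) gives $\sum_a|\langle v_a,A_au\rangle|\le\rho\sqrt{\pi\kappa/2}$. Lemma 4.1 then gives $\gamma(\zeta)\le\frac\pi2\eta\sqrt\kappa\,\rho\le\pi\rho/4$. Taking $b'=0$ in (B1) shows that $F_0(\xi)=-\sum_a\zeta_a$. Hence $\|F_0(\xi)\|\le\rho$, and (6) finishes the proof. ∎

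### 5.3 Every Certificate Carries Weight

Apply Lemma 4.1 to $f$ and to $\zeta$, collecting weights by owner. This gives probability vectors $\nu_1,\nu_2$ on the hidden cells such that, for all $S$ and $u$,

$$
\sum_{k\text{ owned by }S}|\langle f_k,u\rangle|\le\rho\sqrt{\nu_1(S)}\,\|u\|,\qquad
\sum_{a\in S}|\langle\zeta_a,u\rangle|\le\rho\sqrt{\nu_2(S)}\,\|u\| . \tag{8}
$$

Identify $x\in\mathbb R^p$ with $(x,0)$, and put

$$
\nu_3(a)=\rho^{-2}\sum_{k\text{ owned by }a}\|f_k\|_\Sigma,\qquad
\nu=\nu_1+\nu_2+\nu_3,\qquad \sigma(a)=\|d_a\|_\Sigma .
$$

The *purchase weights* are

$$
\omega(a)=\nu(a)+2\nu(I_i)\frac{\sigma(a)}{\sigma(I_i)},
$$

with the second term omitted when $\sigma(I_i)=0$. By (7), $\nu_3$ has mass at most $1$, so $\omega$ has mass at most $9$. No hidden value enters these definitions.

**Theorem 5.2 (Unavoidable weight).** *Suppose that $\rho>\sqrt\tau/2$, and put $\tau'=\tau/(10^4\kappa)$. Let $S_0$ be a set of hidden cells, and suppose that some $\beta^\star$ has regret at most $\tau'$ on every point of the cube that agrees with the truth on $S_0$. Then $\omega(S_0)\ge1/(4\sqrt\kappa)$.*

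*Proof.* **Completing heavy rows.** Call row $i$ heavy if $\sigma(S_0\cap I_i)>\sigma(I_i)/2$. Form $S$ by adding all hidden cells of heavy rows to $S_0$, and let $T$ contain the remaining hidden cells. Then

$$
\nu(S)\le\omega(S_0),\qquad
\sigma(S\cap I_i)\le\sigma(T\cap I_i)\ \text{ whenever }T\cap I_i\ne\emptyset . \tag{9}
$$

Let $z^\star$ equal the truth on $S$ and zero on $T$. The regret of $\beta^\star$ is at most $\tau'$ on the subcube with center $z^\star$ and free coordinates $T$. By (5), choose $\xi^\star=(\beta^\star,\alpha^\star)$ with $\|F_{z^\star}(\xi^\star)\|\le\sqrt{\tau'}$.

**The unmeasured cells are harmless at $\xi^\star$.** Put $b^\star_a=d_a^\top\beta^\star$, $f^\star=\mathcal L(\xi^\star,b^\star)$ and $B=\sqrt{\kappa\tau'}<\rho/50$. Let $c_i^{\star\top}$ be the rows of $X_{z^\star}$ and put $r^\star=X_{z^\star}\beta^\star-y$. The second component of $F_{z^\star}(\xi^\star)$ gives $\|\alpha^\star-r^\star\|\le\sqrt{\tau'}$. The second component of $f_a^\star$ vanishes, and

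$$
f_a^\star=(r_i^\star d_a+b_a^\star c_i^\star)+(\alpha_i^\star-r_i^\star)d_a-b_a^\star\sum_{a'\in S\cap I_i}z^\star_{a'}d_{a'} .
$$

Also $\sum_{a'}\|f^\star_{aa'}\|_\Sigma=|b_a^\star|\sigma(I_i)$. Thus (9) gives

$$
\sum_{k\text{ owned by }T}\|f_k^\star\|_\Sigma\le
\sum_{a\in T}\|r_i^\star d_a+b_a^\star c_i^\star\|_\Sigma
+\sum_{a\in T}\|(\alpha_i^\star-r_i^\star)d_a\|_\Sigma
+3\sum_{\substack{a\sim a'\\ a,a'\in T}}\|b_a^\star d_{a'}\|_\Sigma .
$$

Corollary 4.3, applied on the subcube, bounds $\gamma_0$ of the first and third families by $B$ and $5B$. For the second family, $\gamma_0\le\max_z\|\Delta_z^\top(\alpha^\star-r^\star)\|\le B$. By (7),

$$
\sum_{k\text{ owned by }T}\|f_k^\star\|_\Sigma\le17\sqrt{\pi/2}\,\rho B\le0.43\rho^2 . \tag{10}
$$

**The measured cells must account for the change.** Put $\delta=\delta_{z^\star}$, $\tilde\xi=\xi+(0,\delta)$ and $u=\xi^\star-\tilde\xi$. At $z^\star$, only vectors owned by $S$ appear in the sums of (6). Equations (5), (6) and (8) give

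$$
\|u\|^2=\langle F_{z^\star}(\xi^\star)-F_{z^\star}(\tilde\xi),u\rangle
\le\big(\sqrt{\tau'}+\rho\sqrt{\nu_1(S)}\big)\|u\|-\langle F_0(\xi),u\rangle . \tag{11}
$$

Apply (B1) with $b'=0$ on $S$ and $b'=b^\star-b$ on $T$. For $a\in S$, the components of $\mathcal L(u,b')$ are $A_au$ and zeros. For $a\in T$, they are $f_a^\star-f_a-\delta_id_a$ and $f_{aa'}^\star-f_{aa'}$. Therefore

$$
-\langle F_0(\xi),u\rangle=\sum_{a\in S}\langle\zeta_a,u\rangle
+\eta\sum_{k\text{ owned by }T}\langle v_k,f_k^\star-f_k\rangle
-\eta\sum_{a\in T}\delta_i\langle v_a,d_a\rangle .
$$

The first sum is bounded by (8). By (B3), $\sum_{k\text{ owned by }T}\langle v_k,f_k\rangle\ge(0.99-\nu_3(S))\rho^2$. With (10), this bounds the second sum by $(\nu_3(S)-0.56)\rho^2$. The third sum has absolute value at most

$$
\sum_{a'\in S}\ \sum_{a\sim a'}|b_{a'}|\sigma(a)=\sum_{a'\in S}\ \sum_{a\sim a'}\|f_{a'a}\|_\Sigma\le\nu_3(S)\rho^2 .
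$$

Put $D=\sqrt{\tau'}+\rho\sqrt{\nu_1(S)}+\rho\sqrt{\nu_2(S)}$. Substitution in (11) gives

$$
\eta\rho^2\big(0.56-2\nu_3(S)\big)\le D\|u\|-\|u\|^2\le\frac{D^2}4\le\frac{\tau'}2+\rho^2\big(\nu_1(S)+\nu_2(S)\big).
$$

Finally, $2\eta\le1$ and $\tau'/2<2\rho^2/(10^4\kappa)<0.01\eta\rho^2$. Hence $\nu(S)\ge0.55\eta>1/(4\sqrt\kappa)$, and (9) proves the theorem. ∎

## 6 Complete Policy and Complexity

The weights become purchases through the local-ratio method (Bar-Yehuda and Even, 1985), in the manner of the priced-query algorithms of Cicalese and Laber (2011).

**Algorithm 1 (Balanced acquisition).** Give each measurement an account equal to its price. Repeat the following steps.

1. If no cell is hidden, return the ridge fit. Otherwise compute a balanced point.
2. If $\rho\le\sqrt\tau/2$, return $\beta$.
3. Compute $\omega$ and round it upward to rationals of total mass at most $10$.
4. Subtract $t\,\omega(E)$ from the account of each unbought measurement $E$, using the largest $t$ that keeps all accounts nonnegative.
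5. Buy one unbought measurement whose account is empty.

*Proof of Theorem 3.1.* Lemma 5.1 shows that the returned predictor meets tolerance $\tau$. Fix a cheapest $\tau'$-certificate. Purchases only shrink the completion set, so its still-hidden cells satisfy Theorem 5.2 in every round that reaches step 3. Its accounts therefore lose at least $t/(4\sqrt\kappa)$ in that round, and they can lose at most $\mathrm{OPT}(\tau')$ in total. Thus $\sum t\le4\sqrt\kappa\,\mathrm{OPT}(\tau')$.

A measurement is bought only after its whole price has been subtracted. The policy therefore pays at most $10\sum t\le40\sqrt\kappa\,\mathrm{OPT}(\tau')$.

Every round but the last buys a measurement, and each takes polynomial time by Appendix A. The step lengths solve a triangular linear system in the prices and rounded weights, so their bit lengths stay polynomial. ∎

## 7 Related Work and Scope

The regret target and the observed-row anchor follow Li (2026). A predictor meeting the target is an approximately certain model in the sense of Zhen et al. (2024). ZORRO encloses the possible ridge models (Zhu et al., 2024). These works certify a given table and do not bound the price of acquisition.

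The closest acquisition problem is the almost minimal repair of Zhen et al. (2026). They prove NP-hardness and state a logarithmic bound on the size of the set returned by a procedure that consults true or simulated values. We charge for every value inspected. In that accounting, Appendix B shows that deterministic policies can lose a factor $\Omega(\sqrt n)$ on $n$ incomplete rows. ActiveClean (Krishnan et al., 2016) and active regression (Chen and Price, 2019) give sampling guarantees, which do not cover every remaining completion.

Competing with the cheapest certificate is standard in explorable uncertainty and priced information (Kahan, 1991; Charikar et al., 2002). There, comparing sums of uncertain values already forces ratios linear in the number of intervals (Erlebach et al., 2016), which Megow and Schlöter (2022) avoid through stochastic assumptions. We know of no earlier guarantee for certified regression that is independent of table size and holds for adversarial values.

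Several other ingredients are borrowed. The slopes $b$ are affine decision rules (Ben-Tal et al., 2004). Appendix A uses a gap formulation of a variational inequality (Auchmuty, 1989). Appendix B adapts the pointer adversary of Göös et al. (2015) and the back pointers of Ambainis et al. (2017). Appendix C is a gap version of the hardness of detecting singular interval matrices (Poljak and Rohn, 1993); see Hladík and Černý (2017) for interval regression.

The constants are not optimized, and the policy chooses its own predictor. The ratio $\kappa$ can be large when few rows are complete, although Theorem 3.4 needs only $G\preceq M_X\preceq\kappa G$ for some $G\succ0$. We leave open the optimal ratio for slack between constant and order $\kappa$, and whether randomization can beat $\sqrt\kappa$.

## Impact Statement

These results bound the measurement cost of guarantees on the training objective. They assume that the intervals contain the true values and that measurements are exact. They make no claim about test error.

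## Appendix A. Computing a Balanced Point

Consider the program

$$
\text{minimize }\ \mathcal G=\tfrac12\gamma(\mathcal L(\xi,b))^2+\tfrac12\operatorname{tr}\Sigma+\eta^{-1}\langle F_0(\xi),\xi\rangle
\quad\text{subject to (B1) and }v_kv_k^\top\preceq\Sigma .
$$

It is convex, because (B1) is a linear system and $\langle F_0(\xi),\xi\rangle=\|\xi\|^2+\langle F_0(0),\xi\rangle$. On the feasible set,

$$
\mathcal G=\tfrac12\gamma(f)^2+\tfrac12\operatorname{tr}\Sigma-\langle v,f\rangle\ge\tfrac12\big(\gamma(f)-\sqrt{\operatorname{tr}\Sigma}\big)^2 . \tag{12}
$$

**The optimum is zero.** The function $\Psi(\xi)=\min_b\frac12\gamma(\mathcal L(\xi,b))^2$ is finite and convex. Its minimum over $b$ is attained, since it comes from a distance to a subspace. The map $\xi\mapsto\xi-F_0(\xi)/\kappa$ has squared Lipschitz constant at most $1-1/\kappa$. Following it by the proximal map of $\eta\Psi/\kappa$ gives a contraction, whose fixed point satisfies $-F_0(\xi)\in\eta\,\partial\Psi(\xi)$.

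At a minimizing $b$, the pair $(-F_0(\xi)/\eta,0)$ is then a subgradient of $\frac12\gamma^2\circ\mathcal L$. The chain rule gives $v\in\partial(\frac12\gamma^2)(f)$ satisfying (B1). This $v$ has dual norm $\gamma(f)$, and $\langle v,f\rangle=\gamma(f)^2$. The dual unit ball is

$$
\{v:\ v_kv_k^\top\preceq\Sigma\text{ for all }k,\text{ for some }\Sigma\text{ with }\operatorname{tr}\Sigma\le1\},
$$

because this compact convex set has support function $\gamma$. Hence a feasible $\Sigma$ has trace at most $\gamma(f)^2$, and $\mathcal G=0$.

**Finite precision.** The normalization of Section 4 only selects the inner products $\theta^\top G_0\theta'$ and $\sum_iw_i\alpha_i\alpha_i'$. In the original coordinates the program has rational data.

At the zero just constructed, $\eta\gamma(f)^2=-\|\xi\|^2-\langle F_0(0),\xi\rangle$ and $|b_a-d_a^\top\beta|\le\gamma(f)$. All variables are therefore bounded by $2^{\mathrm{poly}}$. Eliminate (B1) by linear algebra. The remaining constraints hold strictly after adding $I$ to $\Sigma$, and $\gamma$ can be evaluated by semidefinite programming. The ellipsoid method (Grötschel et al., 1988) thus finds a feasible point with $\mathcal G\le10^{-6}\tau$ in polynomial time. Any small infeasibility is removed by slightly enlarging $\Sigma$.

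Choose a rational $\rho$ exceeding $\max\{\gamma(f),\sqrt{\operatorname{tr}\Sigma}\}$ by between $10^{-4}\sqrt\tau$ and $2\cdot10^{-4}\sqrt\tau$. Then (B2) holds. If $\rho>\sqrt\tau/2$, (12) shows that both numbers in this maximum are at least $0.996\rho$. It follows that $\langle v,f\rangle\ge(0.996^2-4\cdot10^{-6})\rho^2\ge0.99\rho^2$, which is (B3). The margins $\rho-\gamma(f)\ge10^{-4}\sqrt\tau$ and $\gamma(\zeta)\le\pi\rho/4$ allow approximate solutions of the convex problem (3) to satisfy (8) exactly.

**Estimating $\kappa$.** The least valid $\kappa$ is $1+\max_{\|u\|\le1}\sum_i(|c_i^\top u|+\sum_{a\in I_i}|d_a^\top u|)^2$. Replacing each $|x^\top u|$ by $\|x\|_\Sigma$ gives a concave maximization over $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le1$. By Gaussian comparison and Jensen's inequality, it overestimates by a factor of at most $\pi/2$.

## Appendix B. A Pointer Table (Theorem 3.2)

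### B.1 Row measurements

Fix $m\ge2$ and put $q=4m$. There are $m$ groups $j$, each with $q$ levels $t$. The model coefficients are $u_{jt}$ and links $\ell_{jkt}=\ell_{kjt}$ for $j\ne k$. Ridge $\lambda=1$ and $m$ observed rows give the anchor objective

$$
\|u\|^2+\|\ell\|^2+(16q+1/q)\sum_j\Big(\sum_tu_{jt}-1\Big)^2 .
$$

Each pair $(j,t)$ has one uncertain row of weight $1$ and response $0$. Its entry for $u_{jt}$ lies in $[-1,8q]$, its entries for the links $\ell_{jkt}$ lie in $[-3,3]$, and its other entries vanish. By Cauchy–Schwarz, its squared residual is at most $(64q^2+18m)(u_{jt}^2+\frac12\sum_k\ell_{jkt}^2)$. Each link occurs in two rows, so the curvature ratio is at most $(33m)^2$.

True rows have one of three types, described by their residuals:

$$
\text{plain: }4q\,u_{jt},\qquad
\text{sender to }k:\ 8q\,u_{jt}-3\ell_{jkt},\qquad
\text{receiver from }k:\ -u_{jt}+2\ell_{jkt}.
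$$

Call group $j$ a *leader* if, for each $k\ne j$, there is a level $t_k$ at which $(j,t_k)$ sends to $k$ and $(k,t_k)$ receives from $j$, and all other rows of $j$ are plain. Call the rows of $j$ and these $m-1$ receivers *active*.

**The active rows form a $0$-certificate.** Define $\theta^\star$ by $u_{jt}=1/(2q)$ for all $t$, by $u_{kt_k}=\ell_{jkt_k}=1$ for $k\ne j$, and by zero elsewhere. Inactive rows involve only zero coefficients, so their residuals vanish in every completion. Active plain rows have residual $2$, and active senders and receivers have residual $1$. The half-gradient is

- $-8q+8q$ at each $u_{jt}$,
- $1-1$ at each $u_{kt_k}$,
- $1-3+2$ at each $\ell_{jkt_k}$,

where the first term in each line comes from the anchor. It is zero at all other coordinates too. Thus $\theta^\star$ is optimal whatever the inactive rows contain, and $\mathrm{OPT}(0)<5m$.

**The adversary.** Initially all groups are alive and all rows are untyped. An untyped row becomes plain when bought. A living group $k$ dies when $m$ of its rows have been bought. At that moment, for each other living group $j$, choose a level $t$ at which $(j,t)$ and $(k,t)$ are both untyped. Make the first a sender to $k$ and the second a receiver from $j$. Such a level exists, because each of the two groups has at most $m$ plain rows and at most $m-2$ other typed rows.

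Continue until the policy stops or has bought $m(m-1)$ rows. Some group is still alive. Kill the other living groups one at a time by the same rule, and make all untyped rows plain. The survivor is a leader, and the resulting table $X^\star$ agrees with every answer given.

The leader has fewer than $m$ bought rows and $m-1$ senders, so it has an unbought plain row. Replacing that row by zero gives a second consistent table. Its gradient at $\theta^\star$ is nonzero, so its optimum differs, and in particular $\mathrm{OPT}(0)>0$. Only finitely many such pairs of tables arise. Choose $\tau>0$ so small that no predictor has regret at most $\tau$ on both members of any pair. The policy then cannot stop before buying $m(m-1)$ rows, and its ratio is at least $(m-1)/5$.

### B.2 Single-cell measurements

We encode each row so that learning its type requires a quarter of its cells. For $i=(j,t)$, put $\vartheta_i=(q\,u_{jt},(\ell_{jkt})_{k\ne j})\in\mathbb R^m$. Each type has residual $\chi^\top\vartheta_i$ for a vector $\chi$ with $\|\chi\|_1\le11$.

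Let $\mathbb E$ average over the $D=2^m$ vectors $\epsilon\in\{\pm1\}^m$. Introduce coefficients $\psi_{i\epsilon}$ and add $1000\,\mathbb E(\psi_{i\epsilon}-\epsilon^\top\vartheta_i)^2$ to the anchor for each $i$. The anchor remains a positive definite quadratic, so it is realized by a small ridge and observed rows. Replace uncertain row $i$ by one with residual $\mathbb E\,x_\epsilon\psi_{i\epsilon}$, where each $x_\epsilon\in[-31,31]$ is one cell.

This squared residual is at most $1922(\|\vartheta_i\|^2+\mathbb E(\psi_{i\epsilon}-\epsilon^\top\vartheta_i)^2)$. The curvature ratio is therefore at most $1+1922q^2\le(176m)^2$. Minimizing over $\psi_i$ turns the row and its new anchor term into

$$
\frac{\langle\mathbb E\,x_\epsilon\epsilon,\vartheta_i\rangle^2}{1+\mathbb E\,x_\epsilon^2/1000}. \tag{13}
$$

Any type $\chi$ can still be realized after at most $D/4$ cells have been fixed to zero. For each coordinate $s$, pair the sign vectors that differ only at $s$. Choose $D/4$ pairs containing no fixed cell, and let $V_s$ be their union. Put $\bar x_\epsilon=2\sum_{s:\,\epsilon\in V_s}\chi_s\epsilon_s$. Then $\mathbb E\,\bar x_\epsilon\epsilon=\chi$ and $|\bar x_\epsilon|\le22$. The vector $x=\bar x/\sqrt{1-\mathbb E\,\bar x_\epsilon^2/1000}$ is legal, vanishes on the fixed cells, and makes (13) equal to $(\chi^\top\vartheta_i)^2$.

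The adversary answers zero to the first $D/4$ purchases in a row. It then treats the row as bought in B.1 and realizes its type on the remaining cells. At the end it realizes all other types in the same way.

The cells of active rows form a $0$-certificate, since an inactive row has $\vartheta_i=0$ at $\theta^\star$ and hence optimal $\psi_i=0$. A row not treated as bought can still be entirely zero, so the stopping argument is unchanged. The policy pays at least $m(m-1)D/4$, while $\mathrm{OPT}(0)<5mD$. Taking $m=\lfloor\sqrt\kappa/176\rfloor$ proves both cases of Theorem 3.2. ∎

## Appendix C. Hardness of Smaller Slack (Theorem 3.3)

We use the following form of the PCP theorem (Feige, 1998). Consider formulas with $N$ variables, three distinct variables per clause and five occurrences per variable. For some constant $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the $5N/3$ clauses.

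Use coefficients $(t,\theta_1,\dots,\theta_N)$ and the anchor $N(t-1)^2+\sum_j\theta_j^2$. Up to a constant, this is ridge $1$ plus one observed row. Put $\Lambda=\lfloor(\kappa-1)/34\rfloor$, and assume $\Lambda\ge32$. Add the following rows of weight $\Lambda$, each with its own uncertain cell $x$ of price $1$:

- For each variable, two rows with residuals $\theta_j-xt$ and $t-x\theta_j$, where $x\in[-1,1]$.
- For each clause, one row with residual $\pm\theta_j\pm\theta_k\pm\theta_l-xt$, signed by its literals, where $x\in[-1,3]$.

The squared residuals of the two kinds sum to at most $4$ and $30$ times $Nt^2+\sum_j\theta_j^2$, respectively. Thus (1) holds. Put $\tau=N/4$.

**Satisfiable formulas.** For a satisfying $s\in\{\pm1\}^N$, some completion makes every uncertain residual vanish on $\theta=ts$. Its optimum is at most $N/2$, so every predictor with $t\le1/8$ has regret at least $17N/64$ there. On the completion with all $x=0$, comparison with the zero model gives regret at least $N((\Lambda+1)t^2-2t)$. This is at least $17N/64$ for $t\ge1/8$. Hence every policy must buy something.

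**Formulas far from satisfiable.** In every completion, the squared uncertain residuals sum to at least $\delta Nt^2/27$. By homogeneity it suffices to check $t=1$. Call $j$ bad if $\big||\theta_j|-1\big|>1/3$. Each bad variable contributes at least $1/9$. A clause violated by $\operatorname{sign}\theta$ and containing no bad variable has literal sum at most $-2$, so it contributes at least $1$. With $k$ bad variables, the total is at least

$$
k/9+5(\delta N/3-k)_+\ge\delta N/27 .
$$

The zero predictor therefore has regret at most $N/(1+\Lambda\delta/27)$ on every completion. For $K\le\Lambda\delta/108$ this gives $\mathrm{OPT}(\tau/K)=0$, so a policy with finite ratio buys nothing.

Running such a policy until it stops or first asks to buy distinguishes the two cases. ∎

## Appendix D. Near-Exact Tolerance (Theorem 3.4)

At each stage, let $\beta$ attain $H=\min_\beta\max_zh_\beta(z)$. Stop if $H\le\tau$. Otherwise, optimality of $\beta$ gives a finitely supported random completion $z$ with $h_\beta(z)=H$ and $\mathbb Eg_z=0$. Let $\theta_z$ be its ridge fit. For a set $S$ of hidden cells, let $z^S$ be $z$ overwritten by the truth on $S$. We construct two weights, neither depending on $S$ or on the truth.

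**Objective weights.** Put $s=\beta-\theta_z$, so that $\|s\|^2\le H$. Define

$$
P_z(z')=J_{z'}(\beta)-J_{z'}(\theta_z)=2g_{z'}^\top s-s^\top M_{z'}s .
$$

Then $P_z(z)=H$, and (2) gives $-3\kappa H\le P_z\le H$. Row $i$ contributes the product $(x_i^\top s)(x_i^\top(\beta+\theta_z)-2y_i)$. Lemma 4.2 with $B=2\kappa H$ therefore gives $\sum_a\max|\partial_aP_z|\le B+2\cdot5B=22\kappa H$. Put $\omega_1(a)=\mathbb E\max|\partial_aP_z|/(22\kappa H)$, which has mass at most $1$. Each coordinate moves by at most $2$, so

$$
\mathbb EP_z(z^S)\ge H-44\kappa H\,\omega_1(S).
$$

**Gradient weights.** By Corollary 4.3 and Lemma 4.1, the combined family $\varphi$ in (4) has $\gamma(\varphi)^2\le18\pi\kappa H$. Take its weights from Lemma 4.1. Assign the weight of $\varphi_a$ to $a$, and that of $\varphi_{aa'}$ to both $a$ and $a'$. The resulting $\omega_2$ has mass at most $2$. The difference $g_{z^S}-g_z$ combines only vectors with an index in $S$, with coefficients of size at most $2$. Since $\mathbb Eg_z=0$,

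$$
\|\mathbb Eg_{z^S}\|^2\le72\pi\kappa H\,\omega_2(S)\le227\kappa H\,\omega_2(S).
$$

**Combining the weights.** Suppose that revealing $S$ certifies regret $\tau/K$ for the predictor $\beta+u$. Then

$$
\frac\tau K\ge\mathbb E\big[J_{z^S}(\beta+u)-J_{z^S}(\theta_z)\big]
\ge\mathbb EP_z(z^S)+2u^\top\mathbb Eg_{z^S}+\|u\|^2
\ge\mathbb EP_z(z^S)-\|\mathbb Eg_{z^S}\|^2 .
$$

The weight $\omega=44\omega_1+227\omega_2$ has mass below $500$. Since $H>\tau$, the last three displays give $\omega(S)\ge(1-1/K)/\kappa$. Use this $\omega$ in steps 4 and 5 of Algorithm 1. The accounting of Section 6 gives ratio $500\kappa K/(K-1)$. ∎
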